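# EXACT CRITERIA FOR STRONG CONVERGENCE AND FINITE LENGTH IN INEXACT PROXIMAL THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combettes and Pesquet proved that a relaxed, inexact forward-backward algorithm converges strongly for a class of convex penalties that are separable in an orthonormal basis. We consider all separable convex penalties whose components are minimized at the origin, and all convex data terms with Lipschitz gradient for which a solution exists. Strong convergence holds for every such data term if and only if the penalty is coercive once finitely many basis vectors are removed. The iterates have finite length for every such data term and all summable errors if and only if all but finitely many of the scalar thresholders are strict contractions, with a common constant, on a common neighborhood of the origin. The hypotheses of Combettes and Pesquet imply the second condition. Their theorem thus holds under weaker assumptions and with a stronger conclusion.

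## 1 Problem formulation

In what follows, $(e_k)_{k\in\mathbb N}$ is an orthonormal basis of a real Hilbert space $\mathcal H$ with scalar product $\langle\cdot\mid\cdot\rangle$. We write $\Gamma_0(\mathcal H)$ for the set of proper lower semicontinuous convex functions on $\mathcal H$, and $\sigma_\Omega$ for the support function of a set $\Omega$. The projector onto $\mathcal H_N=\overline{\operatorname{span}}\{e_k\}_{k\ge N}$ is denoted by $Q_N$. The *length* of a sequence $(x_n)_{n\in\mathbb N}$ is $\sum_n\|x_{n+1}-x_n\|$.

Iterative thresholding minimizes the sum of a smooth data term $\Phi$ and a penalty

$$\Psi\colon x\mapsto\sum_{k\in\mathbb N}\phi_k(\langle x\mid e_k\rangle)\tag{1.1}$$

by forward-backward splitting. For a general convex penalty, this method converges weakly [12] but need not converge strongly [18]. Daubechies, Defrise, and De Mol [15] obtained strong convergence for least-squares data terms and weighted $\ell^p$ penalties, $1\le p\le2$. Combettes and Pesquet extended their result to the relaxed and inexact scheme recalled below as Algorithm 4.1.

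**Proposition 1.1** [10, Theorem 4.5] *Let $\Phi$ be convex, bounded below, and differentiable with a Lipschitz gradient. Let $\mathbb K\subset\mathbb N$ and $\mathbb L=\mathbb N\smallsetminus\mathbb K$. Set $\phi_k=\psi_k+\sigma_{\Omega_k}$ for $k\in\mathbb K$ and $\phi_k=\psi_k$ for $k\in\mathbb L$, where the $\Omega_k$ are closed intervals and:*

(a) *$\psi_k\in\Gamma_0(\mathbb R)$ and $\psi_k\ge\psi_k(0)=0$;*

(b) *each $\psi_k$ is differentiable at $0$;*

(c) *for $k\in\mathbb L$, $\psi_k$ is finite and twice differentiable off $0$, and $\inf_{k\in\mathbb L}\inf_{0<|\xi|\le\rho}\psi_k''(\xi)>0$ for every $\rho>0$;*

(d) *$(\xi_k)\mapsto\sum_{k\in\mathbb L}\psi_k(\xi_k)$ is coercive on $\ell^2(\mathbb L)$, and $0\in\operatorname{int}\bigcap_{k\in\mathbb K}\Omega_k$.*

*Then the iterates of Algorithm 4.1 converge strongly to a minimizer of $\Phi+\Psi$.*

Later work gave finer information in particular settings. Bredies and Lorenz [9] proved linear rates for soft thresholding under additional assumptions. Combettes, Salzo, and Villa [11] obtained convergence in $\ell^r$ for a least-squares model whose penalty contains a fixed multiple of $\|\cdot\|_r^r$, $1<r\le2$. Garrigos, Rosasco, and Villa [16] treated the exact, unrelaxed, constant-step iteration with $\mathbb L=\varnothing$. They showed that the iterates enter a finite-dimensional subspace, and derived rates under conditioning assumptions. In finite dimension, Böhm and Daniilidis [7] proved that exact, unrelaxed iterates have finite length when the steps are below the inverse Lipschitz constant. Combining [7] and [16] gives finite length under both sets of restrictions. This reduction to finite dimension is unavailable in general when $\mathbb L$ is infinite or the proximal step is inexact.

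All of these are sufficient conditions. We seek necessary and sufficient ones in the following setting.

**Problem 1.2** Let $\beta\in\,]0,+\infty[$, let $(\phi_k)_{k\in\mathbb N}$ be functions in $\Gamma_0(\mathbb R)$ with $\phi_k\ge\phi_k(0)=0$, and define $\Psi$ by (1.1). Call $\Phi\colon\mathcal H\to\mathbb R$ *admissible* if it is convex and differentiable, $\nabla\Phi$ is $1/\beta$-Lipschitz, and $\Phi+\Psi$ has a minimizer. Given an admissible $\Phi$, minimize $F=\Phi+\Psi$ over $\mathcal H$.

Our criteria bear on the thresholders $\varrho_k=\operatorname{prox}_{\phi_k}$.

**(S)** There exist $\delta>0$, $\kappa\in\,]0,1[$, and a nonnegative sequence $(r_k)\in\ell^2(\mathbb N)$ such that $|\varrho_k(\zeta)|\le\kappa|\zeta|+r_k$ for all $k\in\mathbb N$ and $\zeta\in[-\delta,\delta]$.

**(L)** There exist $\delta>0$, $\kappa\in\,]0,1[$, and $N\in\mathbb N$ such that $\varrho_k$ is $\kappa$-Lipschitz on $[-\delta,\delta]$ for all $k\ge N$.

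For any fixed step sizes and relaxations allowed in Algorithm 4.1, we prove the following.

- The algorithm converges strongly for every admissible $\Phi$ if and only if (S) holds (Theorem 4.3). Necessity holds already for the error-free iteration. Condition (S) is equivalent to the coercivity of $\Psi$ on some $\mathcal H_N$ (Theorem 3.2).
- The iterates have finite length for every admissible $\Phi$ and all summable errors if and only if (L) holds (Theorem 4.6). Here the proof of necessity uses the error terms.
- The hypotheses of Proposition 1.1 imply (L), which implies (S) (Proposition 3.3). Neither implication can be reversed (Section 5).

Section 2 collects estimates on proximity operators, and Section 3 analyzes the two conditions. The convergence theorems are proved in Section 4 and applied to specific penalties in Section 5.

## 2 Proximity operators

For $f\in\Gamma_0(\mathcal H)$, $\operatorname{prox}_fx$ is the minimizer of $f+\|x-\cdot\|^2/2$. The next facts are standard; see [10, Section 2] and [3].

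**Lemma 2.1**

(i) *$p=\operatorname{prox}_fx\Leftrightarrow x-p\in\partial f(p)$. Both $\operatorname{prox}_f$ and $\operatorname{Id}-\operatorname{prox}_f$ are nonexpansive.*

(ii) *The functions $\varrho_k$ and $\operatorname{Id}-\varrho_k$ are nondecreasing and vanish at $0$.*

(iii) *$\Psi\in\Gamma_0(\mathcal H)$ and $\operatorname{prox}_{\gamma\Psi}x=\sum_k\operatorname{prox}_{\gamma\phi_k}\langle x\mid e_k\rangle\,e_k$ for $\gamma>0$. Hence, for $x,u\in\mathcal H$, we have $u\in\partial\Psi(x)$ if and only if $\langle u\mid e_k\rangle\in\partial\phi_k(\langle x\mid e_k\rangle)$ for all $k$.*

Let $\Phi$ be admissible. Then $\operatorname{Id}-\beta\nabla\Phi$ is nonexpansive and (see [3, Chapter 18])

$$\frac\beta2\|\nabla\Phi(y)-\nabla\Phi(x)\|^2\le\Phi(y)-\Phi(x)-\langle y-x\mid\nabla\Phi(x)\rangle\le\frac1{2\beta}\|y-x\|^2.\tag{2.1}$$

Set

$$T_\gamma=\operatorname{prox}_{\gamma\Psi}\circ(\operatorname{Id}-\gamma\nabla\Phi),\quad T=T_\beta,\quad s(x)=\|x-Tx\|,\quad Ux=\frac{x-Tx}{\beta}-\nabla\Phi(x).$$

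The fixed points of each $T_\gamma$ are the minimizers of $F$.

**Lemma 2.2** *Let $\mu\in\,]0,1]$, $\gamma\in[\mu\beta,(2-\mu)\beta]$, $\lambda\in[\mu,1]$, and $R=\operatorname{Id}+\lambda(T_\gamma-\operatorname{Id})$. For $x,y\in\mathcal H$:*

(i) *$\|Rx-Ry\|^2+\frac\mu2\|(Rx-x)-(Ry-y)\|^2\le\|x-y\|^2$. In particular, $R$ and $T$ are nonexpansive and $s$ is $2$-Lipschitz.*

(ii) *$\mu^2s(x)\le\|Rx-x\|\le2s(x)$.*

(iii) *$Ux\in\partial\Psi(Tx)$, $U$ is $1/\beta$-Lipschitz, and $\|Ux+\nabla\Phi(Tx)\|\le s(x)/\beta$.*

(iv) *If $F(y)\le F(x)<+\infty$, then*
$$\|Rx-x\|^2\le\frac{4\beta}\mu\big(F(x)-F(Rx)\big),\qquad\|Rx-y\|^2\le\|x-y\|^2+\frac{8\beta}\mu\big(F(x)-F(Rx)\big).$$

(v) *If $F(y)<+\infty$, then*
$$\beta\big(F(Tx)-F(y)\big)+\frac{\beta^2}2\|\nabla\Phi(y)-\nabla\Phi(Tx)\|^2\le s(x)\|y-Tx\|.$$

(vi) *If $g\in\mathcal H$ and $u\in\partial\Psi(x-\gamma g)$, then $\|Rx-(x-\lambda\gamma g)\|\le\lambda\gamma\|\nabla\Phi(x)+u-g\|$.*

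*Proof.* (i): The operator $T_\gamma$ is $\alpha$-averaged with $\alpha=2\beta/(4\beta-\gamma)$ [3, Proposition 26.1]. Thus $R$ is $\lambda\alpha$-averaged, and $(1-\lambda\alpha)/(\lambda\alpha)\ge(2\beta-\gamma)/(2\beta)\ge\mu/2$.

(ii): Put $v=x-T_\gamma x$ and $v'=x-Tx$. Monotonicity of $\partial\Psi$ gives $\langle v/\gamma-v'/\beta\mid v-v'\rangle\le0$. By Cauchy–Schwarz, $(\|v\|/\gamma-\|v'\|/\beta)(\|v\|-\|v'\|)\le0$. So $\|v\|$ lies between $s(x)$ and $\gamma s(x)/\beta$.

(iii): The inclusion is Lemma 2.1(i). With $G=\operatorname{Id}-\beta\nabla\Phi$, we have $\beta U=(\operatorname{Id}-\operatorname{prox}_{\beta\Psi})\circ G$ and $\beta(Ux+\nabla\Phi(Tx))=Gx-GTx$.

(iv): Put $p=T_\gamma x$. We have $(x-p)/\gamma-\nabla\Phi(x)\in\partial\Psi(p)$ and $1/\gamma-1/(2\beta)\ge\mu/(4\beta)$. Together with (2.1), this gives
$$F(p)-F(y)\le\frac1\gamma\langle x-p\mid x-y\rangle-\frac\mu{4\beta}\|x-p\|^2.$$
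By convexity, $F(Rx)-F(x)\le\lambda(F(p)-F(x))\le\lambda(F(p)-F(y))$. Hence
$$F(Rx)-F(x)\le\frac1\gamma\langle x-Rx\mid x-y\rangle-\frac\mu{4\beta}\|x-Rx\|^2.$$
The case $y=x$ is the first inequality. For general $y$ we obtain $-2\langle x-Rx\mid x-y\rangle\le4\beta(F(x)-F(Rx))$. Expanding $\|Rx-y\|^2$ then gives the second.

(v): Add the first inequality in (2.1), written at $Tx$, to the subgradient inequality for $Ux\in\partial\Psi(Tx)$, and use (iii).

(vi): Since $x-\gamma g=\operatorname{prox}_{\gamma\Psi}(x-\gamma g+\gamma u)$, we have $\|T_\gamma x-(x-\gamma g)\|\le\gamma\|\nabla\Phi(x)+u-g\|$. Multiply by $\lambda$. $\square$

## 3 Proximal thresholding

Condition (L) implies (S): take $r_k=\delta$ for $k<N$ and $r_k=0$ otherwise. We first convert both conditions into estimates on $\partial\Psi$.

**Proposition 3.1** *Under either condition, there exist $N\in\mathbb N$, $\nu>0$, and $C_0>0$ for which the corresponding statement below holds.*

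(i) *Under (S), set $r=\sum_kr_ke_k$. If $d\ge N$, $u\in\partial\Psi(p)$, and $\|Q_du\|\le\nu$, then $\|Q_dp\|\le C_0(\|Q_du\|+\|Q_dr\|)$.*

(ii) *Under (L), if $d\ge N$, $u\in\partial\Psi(p)$, $u'\in\partial\Psi(p')$, and $\|Q_du\|,\|Q_du'\|\le\nu$, then $\|Q_d(p-p')\|\le C_0\|u-u'\|$.*

*Proof.* Set $\nu=(1-\kappa)\delta/3$ and $C_0=1/(1-\kappa)$.

(i): Choose $N$ so that $r_k\le\nu$ for $k\ge N$. Let $k\ge N$, let $\eta\in\partial\phi_k(\xi)$ with $|\eta|\le\nu$, and put $\zeta=\xi+\eta$, so that $\xi=\varrho_k(\zeta)$. If $\zeta>\delta$, Lemma 2.1(ii) gives $\eta\ge\delta-\varrho_k(\delta)\ge(1-\kappa)\delta-r_k\ge2\nu$, which is impossible. The case $\zeta<-\delta$ is excluded likewise. Thus $|\zeta|\le\delta$, and (S) gives $|\xi|\le\kappa(|\xi|+|\eta|)+r_k$. Therefore $|\xi|\le C_0(|\eta|+r_k)$, and we take $\ell^2$ norms over $k\ge d$.

(ii): Take $N$ from (L). For $k\ge N$ and two such pairs $(\xi,\eta)$ and $(\xi',\eta')$, the same argument places $\xi+\eta$ and $\xi'+\eta'$ in $[-\delta,\delta]$. Hence $|\xi-\xi'|\le\kappa(|\xi-\xi'|+|\eta-\eta'|)$, and we conclude as before. $\square$

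Call a finitely supported unit vector $f$ *$\theta$-flat* if, for every $t\in[0,1]$, $\partial\Psi(tf)$ contains a vector of norm at most $\theta$ whose support lies in that of $f$. Supports refer to the basis $(e_k)$.

**Theorem 3.2** *Condition (S) holds if and only if $\Psi$ is coercive on $\mathcal H_N$ for some $N$. If (S) fails, every $\mathcal H_N$ contains a $\theta$-flat vector for every $\theta>0$.*

*Proof.* Assume (S), and take $N,\nu,C_0,r$ from Proposition 3.1(i). Let $a>0$, and let $x\in\mathcal H_N$ satisfy $\Psi(x)\le a$. Set $t=2a/\nu^2$ and $p=\operatorname{prox}_{t\Psi}x\in\mathcal H_N$. Then $\|x-p\|^2\le2ta$, so $(x-p)/t\in\partial\Psi(p)$ has norm at most $\nu$. It follows that $\|x\|\le2a/\nu+C_0(\nu+\|r\|)$, which proves coercivity on $\mathcal H_N$.

Assume that (S) fails, and fix $N$ and $\theta$. Set $\delta=\min\{1,\theta/2\}$, $\kappa=1/(1+\delta)$, and
$$r_k=\max_{|\zeta|\le\delta}\big(|\varrho_k(\zeta)|-\kappa|\zeta|\big)\ge0.$$
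Then $\sum_kr_k^2=+\infty$. Let $\zeta_k$ attain the maximum, and put $\xi_k=\varrho_k(\zeta_k)$ and $\eta_k=\zeta_k-\xi_k\in\partial\phi_k(\xi_k)$. By Lemma 2.1(ii), $|\zeta_k|=|\xi_k|+|\eta_k|$. Thus $r_k\le|\xi_k|\le1$, and $r_k\ge0$ gives $|\eta_k|\le\delta|\xi_k|$.

For a suitable $N'$, the vector $p=\sum_{k=N}^{N'}\xi_ke_k$ therefore satisfies $1\le\|p\|\le2$, and $\sum_{k=N}^{N'}\eta_k^2\le\theta^2$. By convexity, at each point between $0$ and $\xi_k$ the function $\phi_k$ has a subgradient between $0$ and $\eta_k$. Hence $p/\|p\|$ is $\theta$-flat.

Finally, choose disjointly supported $2^{-j}$-flat vectors $f_j\in\mathcal H_N$, $j\ge1$. The subgradient inequality gives $\Psi(f_j)\le2^{-j}$. Thus $\Psi(f_1+\dots+f_m)\le1$, whereas $\|f_1+\dots+f_m\|=\sqrt m$. So $\Psi$ is not coercive on $\mathcal H_N$. $\square$

**Proposition 3.3** *The hypotheses of Proposition 1.1 imply (L), and hence (S).*

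*Proof.* Choose $\delta>0$ with $[-\delta,\delta]\subset\bigcap_{k\in\mathbb K}\Omega_k$. For $k\in\mathbb K$ we have $\Omega_k\subset\partial\phi_k(0)$, so $\varrho_k$ vanishes on $[-\delta,\delta]$. By (b) and (c), there is $\theta>0$ such that $\psi_k'-\theta\operatorname{Id}$ is nondecreasing on $[-\delta,\delta]$ for every $k\in\mathbb L$. Since $\varrho_k=(\operatorname{Id}+\psi_k')^{-1}$ maps this interval into itself, it is $1/(1+\theta)$-Lipschitz there (compare [10, Proposition 2.8]). $\square$

## 4 Iterative proximal thresholding

The following is [10, Algorithm 4.3], written for Problem 1.2.

**Algorithm 4.1** Let $0<\inf_n\gamma_n\le\sup_n\gamma_n<2\beta$, and let $(\lambda_n)$ lie in $]0,1]$ with $\inf_n\lambda_n>0$. Let $(a_n)$ and $(b_n)$ be sequences in $\mathcal H$ with $\sum_n(\|a_n\|+\|b_n\|)<+\infty$. Starting from $x_0\in\mathcal H$, iterate

$$x_{n+1}=x_n+\lambda_n\Big(\operatorname{prox}_{\gamma_n\Psi}\big(x_n-\gamma_n(\nabla\Phi(x_n)+b_n)\big)+a_n-x_n\Big).\tag{4.1}$$

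From now on, $(\gamma_n)$ and $(\lambda_n)$ are arbitrary but fixed. Choose $\mu\in\,]0,1]$ so that Lemma 2.2 applies to every $R_n=\operatorname{Id}+\lambda_n(T_{\gamma_n}-\operatorname{Id})$. Set
$$h_n=\lambda_n\gamma_n\in[\mu^2\beta,2\beta],\qquad E_n=\sum_{j\ge n}\big(\|a_j\|+2\beta\|b_j\|\big).$$
Then

$$\|x_{n+1}-R_nx_n\|\le E_n-E_{n+1},\tag{4.2}$$

and so, for every solution $\bar x$,

$$\big(\|x_n-\bar x\|+E_n\big)_{n\in\mathbb N}\ \text{is nonincreasing}.\tag{4.3}$$

Conversely, any sequence with $\sum_n\|x_{n+1}-R_nx_n\|<+\infty$ is generated by (4.1), with $b_n=0$ and $a_n=(x_{n+1}-R_nx_n)/\lambda_n$.

### 4.1 Strong convergence

**Proposition 4.2** *Suppose that (S) holds and $\Phi$ is admissible. Every bounded sequence $(x_n)$ with $s(x_n)\to0$ has a subsequence that converges strongly to a solution.*

*Proof.* Let $\bar x$ be a solution. Lemma 2.2(v) with $y=\bar x$ gives $\nabla\Phi(Tx_n)\to\nabla\Phi(\bar x)$. By Lemma 2.2(iii), $Ux_n\to-\nabla\Phi(\bar x)$ strongly, so $\sup_n\|Q_dUx_n\|\to0$ as $d\to+\infty$. Proposition 3.1(i) yields $\sup_n\|Q_dTx_n\|\to0$. The bounded sequence $(Tx_n)$ is therefore relatively compact, and so is $(x_n)$. By continuity, $s$ vanishes at its cluster points. $\square$

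**Theorem 4.3** *Consider Problem 1.2 and Algorithm 4.1.*

(i) *If (S) holds, then for every admissible $\Phi$, every starting point, and all summable errors, $(x_n)$ converges strongly to a solution.*

(ii) *If (S) fails, there exist an admissible $\Phi\ge0$ and a ball of starting points for which the error-free iterates ($a_n\equiv b_n\equiv0$) do not converge strongly.*

*Proof.* (i): Let $\bar x$ be a solution. By (4.2) and (4.3), $\|x_n-\bar x\|$ and $\|R_nx_n-\bar x\|$ converge to the same limit. Lemma 2.2(i)–(ii) then gives $s(x_n)\to0$. By Proposition 4.2, some solution is a strong cluster point of $(x_n)$. Applying (4.3) to this solution gives convergence of the whole sequence.

(ii): We make the iterates follow a chain of quarter circles, as in Hundal's example [18]; see also Baillon [1]. The chain will be built from flat vectors, so that the penalty has little effect along it.

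*Step 1: a polygonal path.* Let $(f_j)_{j\in\mathbb N}$ be an orthonormal sequence, to be chosen in Step 2. Divide the quarter circle from $f_j$ to $f_{j+1}$ into $m_j=2^{j+3}$ equal arcs. List all the division points in order, without repetition, as $\omega_0=f_0,\omega_1,\dots$. Let $j(i)$ be the index of the quarter circle containing the arc from $\omega_i$ to $\omega_{i+1}$.

Define $z_0=\omega_0$ and $z_{i+1}=\langle z_i\mid\omega_{i+1}\rangle\omega_{i+1}$. Then

$$z_i\rightharpoonup0\quad\text{and}\quad1\ge\|z_i\|\ge\prod_j\Big(\cos\frac{\pi}{2m_j}\Big)^{m_j}\ge1-\frac{\pi^2}{32}>\frac23.\tag{4.4}$$

With $j=j(i)$, write $\omega_{i+1}=(\cos t)f_j+(\sin t)f_{j+1}$, where $t\in\,]0,\pi/2]$, and set $v_i=(\sin t)f_j-(\cos t)f_{j+1}$. Then $z_i-z_{i+1}$ is a positive multiple of the unit vector $v_i$, and

$$\langle z_{i+1}\mid v_i\rangle=0,\qquad\langle z_l\mid v_i\rangle\le0\quad(l>i).\tag{4.5}$$

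Indeed, a point of the same quarter circle with angle $t'\ge t$ has scalar product $\sin(t-t')\le0$ with $v_i$. Points of later quarter circles are orthogonal to $f_j$ and have a nonnegative component along $f_{j+1}$.

*Step 2: choice of the data.* Put $\varepsilon_i=2^{-i-5}$ and $c_0=1/(4\beta)$. Recursively choose integers $N_i\ge1$ and numbers $c_{i+1}\in\,]0,c_i/2]$ such that
$$(1-\mu^2\beta c_i)^{N_i}\le\varepsilon_i,\qquad4\beta N_ic_{i+1}\le\varepsilon_i.$$
Next choose $\theta_j>0$ such that $2\beta N_i(\theta_{j(i)}+\theta_{j(i)+1})\le\varepsilon_i$ for all $i$. This is possible because each $\theta_j$ occurs in finitely many constraints.

None of these numbers depends on $(f_j)$. By Theorem 3.2, we can now take the $f_j$ disjointly supported, with $f_j$ being $\theta_j$-flat. By Lemma 2.1(iii), at every point of the segment $[z_i,z_{i+1}]$ the function $\Psi$ has a subgradient of norm at most $\theta_{j(i)}+\theta_{j(i)+1}$. Define

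$$\Phi(x)=\frac12\sum_{i\in\mathbb N}c_i\max\{\langle x\mid v_i\rangle,0\}^2.\tag{4.6}$$

This function is convex, its gradient has Lipschitz constant at most $\sum_ic_i\le1/(2\beta)$, and $0$ minimizes $\Phi+\Psi$. Hence it is admissible.

*Step 3: the iterates stay near the path.* Let $y\in[z_i,z_{i+1}]$ and $g=c_i(y-z_{i+1})$. By (4.5), the terms of index less than $i$ in (4.6) have zero gradient at $y$, and the term of index $i$ has gradient $g$. Thus $\|\nabla\Phi(y)-g\|\le\sum_{l>i}c_l\le2c_{i+1}$. Since $y-\gamma_ng\in[z_i,z_{i+1}]$, Lemma 2.2(vi) gives
$$\big\|R_ny-\big(y-h_nc_i(y-z_{i+1})\big)\big\|\le2\varepsilon_i/N_i\qquad(n\in\mathbb N).$$

Set $n_0=0$ and $n_{i+1}=n_i+N_i$. Starting from $z_i$, apply the maps $y\mapsto y-h_nc_i(y-z_{i+1})$ for $n_i\le n<n_{i+1}$. The resulting points stay in $[z_i,z_{i+1}]$, and the last one is within $\varepsilon_i$ of $z_{i+1}$. Since the $R_n$ are nonexpansive, the error-free iterates satisfy
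$$\|x_{n_{i+1}}-z_{i+1}\|\le\|x_{n_i}-z_i\|+3\varepsilon_i.$$
If $\|x_0-z_0\|\le1/16$, then $\|x_{n_i}-z_i\|\le1/4$ for all $i$. By (4.4), a strong limit $x$ of $(x_n)$ would satisfy both $\|x\|\le1/4$ and $\|x\|\ge2/3-1/4$, a contradiction. $\square$

### 4.2 Finite length

The next lemma adapts to our setting a device from the theory of self-contracted curves [19, 13, 14].

**Lemma 4.4** *Let $d\ge1$ and $c=1/(3\sqrt{d+1})$. There is a finite set $D$ of unit vectors with the following property. If $S$ is a nonempty set of unit vectors such that $\|Q_dw\|\le c$ and $\langle w\mid w'\rangle\ge0$ for all $w,w'\in S$, then some $v\in D$ satisfies $\langle w\mid v\rangle\ge c$ for all $w\in S$.*

*Proof.* Let $P=\operatorname{Id}-Q_d$, and let $D$ be a finite $c$-net of the unit sphere of the $d$-dimensional space $P(\mathcal H)$. By Carathéodory's theorem, every point of $\operatorname{conv}P(S)$ has the form $P\sum_{i=0}^dt_iw_i$, where the sum is a convex combination of points of $S$. We have $\|\sum_it_iw_i\|^2\ge\sum_it_i^2\ge9c^2$, so this point has norm at least $2c$.

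The element $z$ of minimal norm in $\overline{\operatorname{conv}}\,P(S)$ therefore satisfies $\langle w\mid z/\|z\|\rangle\ge\|z\|\ge2c$ for all $w\in S$. Take $v\in D$ within distance $c$ of $z/\|z\|$. $\square$

The key step is the following alternative. Within a bounded number of iterations, an exact orbit either halves its residual or advances permanently in one of finitely many directions.

**Proposition 4.5** *Suppose that (L) holds, $\Phi$ is admissible, and $\bar x$ is a solution. There exist $\rho>0$, an integer $M\ge1$, and a finite set $D$ of unit vectors with the following property. Let $n\in\mathbb N$, $\|z_0-\bar x\|\le\rho$, and $z_{j+1}=R_{n+j}z_j$ for $j\in\mathbb N$. Then at least one of the following holds:*

(a) *$s(z_j)\le s(z_0)/2$ for some $j\in\{1,\dots,M\}$;*

(b) *there is $v\in D$ such that $\langle z_j-z_0\mid v\rangle\ge s(z_0)$ for all $j\ge M$.*

*Proof.* Take $N,\nu,C_0$ from Proposition 3.1(ii). Choose $d\ge\max\{N,1\}$ with $\|Q_dU\bar x\|\le\nu/2$. Let $B$ be the closed ball with center $\bar x$ and radius $\rho=\beta\nu/2$. It is invariant under $T$ and every $R_n$, and $\|Q_dUy\|\le\nu$ on $B$. Applying Proposition 3.1(ii) to $(Ty,Uy)$ and $(Ty',Uy')$, and setting $C_1=1+C_0/\beta$, we obtain

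$$\|Q_d(y-y')\|\le C_1\big(s(y)+s(y')+\beta\|\nabla\Phi(y)-\nabla\Phi(y')\|\big)\qquad(y,y'\in B).\tag{4.7}$$

Take $c$ and $D$ from Lemma 4.4, set $K=(9C_1/(c\mu^3))^2$, and fix an integer $M\ge112K/\mu^5$. Note that $K\ge\max\{8/\mu,3/c\}$.

Put $\sigma=s(z_0)$. If $\sigma=0$, then (a) holds, so assume $\sigma>0$. As $F(z_j)$ may be infinite, we introduce a second orbit in $B$:
$$y_0=Tz_0,\qquad y_{j+1}=R_{n+j}y_j,\qquad w_j=y_j-y_0.$$
Lemma 2.2(i) gives

$$\|z_j-y_j\|\le\sigma,\qquad\sum_{j\in\mathbb N}\|(z_{j+1}-z_j)-(y_{j+1}-y_j)\|^2\le\frac{2\sigma^2}\mu.\tag{4.8}$$

By Lemma 2.2(iv)–(v), the values $F(y_j)$ are finite and nonincreasing, and

$$\beta\big(F(y_0)-F(y_j)\big)+\frac{\beta^2}2\|\nabla\Phi(y_j)-\nabla\Phi(y_0)\|^2\le\sigma\|w_j\|.\tag{4.9}$$

Let $j\le l$. Sum the two inequalities of Lemma 2.2(iv), with $x=y_i$ and $y=y_l$, over $i<j$. In view of (4.9), this gives

$$\sum_{i<j}\|y_{i+1}-y_i\|^2\le\frac{4\sigma}\mu\|w_j\|\tag{4.10}$$

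and $\|w_j-w_l\|^2\le\|w_l\|^2+8\sigma\|w_j\|/\mu$. The latter implies

$$2\langle w_j\mid w_l\rangle\ge\|w_j\|\big(\|w_j\|-K\sigma\big)\qquad(j\le l).\tag{4.11}$$

*Case 1: $\|w_M\|\le3K\sigma$.* By Lemma 2.2(ii), (4.8), and (4.10),
$$\mu^4\sum_{j<M}s(z_j)^2\le\sum_{j<M}\|z_{j+1}-z_j\|^2\le\frac{(24K+4)\sigma^2}\mu\le\frac{28K\sigma^2}\mu.$$
Hence $s(z_j)\le\sigma/2$ for some $j<M$, and necessarily $j\ge1$. This is (a).

*Case 2: $\|w_M\|>3K\sigma$.* By (4.11) with $j=M$ and Cauchy–Schwarz, $\|w_l\|\ge K\sigma$ for all $l\ge M$. A second use of (4.11) gives $\langle w_j\mid w_l\rangle\ge0$ for all $j,l\ge M$.

Fix $l\ge M$. Since $T$ is nonexpansive, $s(y_0)\le\sigma\le\sqrt{\sigma\|w_l\|}$. By Lemma 2.2(i)–(ii) and (4.10),
$$s(y_l)\le s(y_{l-1})+2\|y_l-y_{l-1}\|\le3\mu^{-2}\|y_l-y_{l-1}\|\le6\mu^{-3}\sqrt{\sigma\|w_l\|}.$$
Inserting these bounds and (4.9) into (4.7), we find
$$\|Q_dw_l\|\le9C_1\mu^{-3}\sqrt{\sigma\|w_l\|}\le9C_1\mu^{-3}K^{-1/2}\|w_l\|=c\|w_l\|.$$
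Lemma 4.4 thus applies to $\{w_l/\|w_l\|\}_{l\ge M}$. It provides $v\in D$ with $\langle w_l\mid v\rangle\ge cK\sigma\ge3\sigma$ for all $l\ge M$. Since $\|(z_l-z_0)-w_l\|\le2\sigma$ by (4.8), (b) follows. $\square$

**Theorem 4.6** *Consider Problem 1.2 and Algorithm 4.1.*

(i) *If (L) holds, then for every admissible $\Phi$, every starting point, and all summable errors, $(x_n)$ has finite length. Its limit $\bar x$ is a solution, and there is a constant $C$ such that, for all sufficiently large $n$,*

$$\sum_{m\ge n}\|x_{m+1}-x_m\|\le C\big(\|x_n-\bar x\|+E_n\big).\tag{4.12}$$

(ii) *If (L) fails, there exist an admissible $\Phi=\|A\cdot-z\|^2/2$ with $A$ compact and diagonal, a starting point, and summable errors for which $(x_n)$ has infinite length.*

*Proof.* (i): By Theorem 4.3(i), $x_n$ converges strongly to a solution $\bar x$. Take $\rho,M,D$ from Proposition 4.5. Let $n_0$ be any index such that $\Delta=\|x_{n_0}-\bar x\|+E_{n_0}\le\rho$. For $n\ge n_0$ and $v\in D$, set
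$$s_n=s(x_n),\qquad\chi_v(n)=\inf_{m\ge n}\big(\langle x_m-\bar x\mid v\rangle-E_m\big),\qquad W_n=\sum_{v\in D}\chi_v(n).$$
Each $\chi_v$ is nondecreasing and, by (4.3), takes its values in $[-\Delta,\Delta]$.

Fix $n\ge n_0$ and apply Proposition 4.5 with $z_0=x_n$. By (4.2), $\|x_{n+j}-z_j\|\le E_n-E_{n+j}$. Lemma 2.2(i)–(ii) gives $s(z_{j+1})\le5s(z_j)$, so

$$s_{n+j}\le s(z_j)+2(E_n-E_{n+j})\le5^js_n+2(E_n-E_{n+j}).\tag{4.13}$$

If (a) holds with index $j$, put $n'=n+j$. Otherwise put $n'=n+M$. In the latter case, (b) provides $v\in D$ such that
$$\langle x_m-\bar x\mid v\rangle-E_m\ge\langle x_n-\bar x\mid v\rangle-E_n+s_n\ge\chi_v(n)+s_n\qquad(m\ge n'),$$
and therefore $s_n\le W_{n'}-W_n$. In both cases, (4.13) yields

$$s_{n'}\le\tfrac12s_n+5^M(W_{n'}-W_n)+2(E_n-E_{n'}).\tag{4.14}$$

Define $n_{i+1}=n_i'$ and sum (4.14) over $n_0,\dots,n_{I-1}$. The last two terms telescope, and $s_{n_0}\le2\Delta$. Letting $I\to+\infty$ after rearranging, we obtain
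$$\sum_{i\in\mathbb N}s_{n_i}\le\big(8+4\cdot5^M\operatorname{card}D\big)\Delta.$$
Since $1\le n_{i+1}-n_i\le M$, (4.13) gives $\sum_{n\ge n_0}s_n\le M\big(5^M\sum_is_{n_i}+2\Delta\big)$. Finally, $\|x_{n+1}-x_n\|\le2s_n+E_n-E_{n+1}$. This proves (4.12) at $n_0$, with $C$ depending only on $M$ and $\operatorname{card}D$.

(ii): For a diagonal quadratic with well separated eigenvalues in dimension $m$, the path of gradient descent can exceed the initial distance by a factor of order $\sqrt m$ [17]. We reproduce this effect near a suitable solution and use the errors to restart it.

*Step 1: choice of the data.* Set $j_0=0$. For $i\ge1$, choose first $c_i\in\,]0,2^{-i}/(2\beta)]$ and then an integer $j_i>j_{i-1}$ such that

$$(1-2\beta c_i)^{j_{i-1}}\ge\tfrac34,\qquad(1-\mu^2\beta c_i)^{j_i}\le\tfrac14.\tag{4.15}$$

Put $\theta_i=2^{-i}c_i$. Since (L) fails, there are indices $k_1<k_2<\cdots$ such that $\varrho_{k_i}$ is not $1/(1+\theta_i)$-Lipschitz on $[-c_i,c_i]$. This function is nondecreasing and absolutely continuous. It therefore has a derivative greater than $1/(1+\theta_i)$ at some $\zeta_i\in[-c_i,c_i]$. Set $\xi_i=\varrho_{k_i}(\zeta_i)$ and $\eta_i=\zeta_i-\xi_i$; both lie in $[-c_i,c_i]$.

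For small $h\ge0$, the number $t=\varrho_{k_i}(\zeta_i+h)-\xi_i$ satisfies $t\le h\le(1+\theta_i)t$, and $\eta_i+h-t\in\partial\phi_{k_i}(\xi_i+t)$. By the intermediate value theorem, there is $t_i>0$ such that

$$\partial\phi_{k_i}(\xi_i+t)\cap[\eta_i,\eta_i+\theta_it]\ne\varnothing\qquad(0\le t\le t_i).\tag{4.16}$$

Define
$$\bar x=\sum_{i\ge1}\xi_ie_{k_i},\qquad\bar u=\sum_{i\ge1}\eta_ie_{k_i},\qquad\Phi(x)=\frac12\sum_{i\ge1}c_i\Big(\langle x\mid e_{k_i}\rangle-\xi_i-\frac{\eta_i}{c_i}\Big)^2.$$
As $\sum_ic_i<+\infty$ and $(\xi_i+\eta_i/c_i)$ is bounded, $\Phi$ has the announced form. Its gradient is $1/\beta$-Lipschitz, and $-\nabla\Phi(\bar x)=\bar u\in\partial\Psi(\bar x)$. Thus $\Phi$ is admissible and $\bar x$ is a solution.

*Step 2: one excursion.* Let $n,m\ge1$ and $0<t\le\min_{i\le m}t_i$. For $0\le j\le j_m$, set
$$\alpha_{j,i}=\prod_{l=0}^{j-1}(1-h_{n+l}c_i),\qquad y_j=\bar x+t\sum_{i=1}^m\alpha_{j,i}e_{k_i}.$$
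By (4.15), the $k_i$th coordinate changes by at least $t/2$ between $y_{j_{i-1}}$ and $y_{j_i}$. Hence $(y_j)_{0\le j\le j_m}$ has length at least $mt/2$.

For $j<j_m$, put $g_j=\nabla\Phi(y_j)+\bar u=t\sum_{i\le m}c_i\alpha_{j,i}e_{k_i}$, so that $y_{j+1}=y_j-h_{n+j}g_j$. By (4.16), there is $u_j\in\partial\Psi(y_j-\gamma_{n+j}g_j)$ with $\|u_j-\bar u\|\le t\sum_{i\le m}\theta_i\alpha_{j,i}$. Lemma 2.2(vi) and the identity $h_{n+j}c_i\alpha_{j,i}=\alpha_{j,i}-\alpha_{j+1,i}$ give
$$\sum_{j<j_m}\|y_{j+1}-R_{n+j}y_j\|\le t\sum_{i=1}^m2^{-i}\sum_{j<j_m}(\alpha_{j,i}-\alpha_{j+1,i})\le t.$$
Consider the excursion given by $x_{n-1}=\bar x$, $x_{n+j}=y_j$ for $0\le j\le j_m$, and $x_{n+j_m+1}=\bar x$. Its first and last steps each have defect $\|x_{l+1}-R_lx_l\|$ at most $t\sqrt m$. Its total defect is thus at most $3t\sqrt m$.

*Step 3: concatenation.* For $q=1,2,\dots$ in turn, perform $N_q$ consecutive excursions with $m=4^q$ and $t=1/(mN_q)$. Here the integer $N_q$ is chosen so large that $t\le\min_{i\le m}t_i$. Stage $q$ has length at least $1/2$ and total defect at most $3\cdot2^{-q}$. The resulting sequence starts at $x_0=\bar x$, is generated by Algorithm 4.1, and has infinite length. $\square$

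**Remark 4.7** In Proposition 1.1, hypotheses (a) and (d) make $\Psi$ coercive [10, proof of Proposition 4.1]. Hence $\Phi$ is admissible and, by Theorems 3.2 and 4.3, (b) and (c) can be deleted from that result. If they are kept, Proposition 3.3 and Theorem 4.6 strengthen its conclusion to finite length, with the same steps, relaxations, and errors. No Łojasiewicz inequality or conditioning of $F$ is required.

**Remark 4.8** Both criteria concern all admissible data terms at once, and a particular $\Phi$ may behave well when they fail. We do not claim that (L) is necessary for the finite length of error-free iterates. Our results do not include the rates of [9, 11, 16], which rely on additional structure.

## 5 Applications to sparse signal recovery

### 5.1 Power penalties

**Proposition 5.1** *Let $\phi_k=\tau_k|\cdot|^{p_k}$, where $\tau_k>0$ and $p_k\ge1$.*

(i) *If $\inf_k\tau_k>0$ and all $p_k$ lie in $[1,2]$, then (L) holds.*

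(ii) *If all $p_k$ exceed $2$, then (L) fails, and (S) holds if and only if*

$$\sum_{k\in\mathbb N}\Big(\frac{c}{\tau_kp_k}\Big)^{2/(p_k-2)}<+\infty\quad\text{for some }c>0.\tag{5.1}$$

*Proof.* The $\varrho_k$ are odd, so we work on $[0,+\infty[$.

(i): Put $\tau=\inf_k\tau_k$ and $\delta=\tau/\mathrm e$. If $p_k=1$, then $\varrho_k$ vanishes on $[0,\delta]$. Otherwise write $p=p_k$, take $\zeta\in\,]0,\delta]$, and set $\xi=\varrho_k(\zeta)>0$. From $\tau_kp\xi^{p-1}\le\zeta$ we get $\xi^{p-1}\le1/\mathrm e$. Therefore
$$\phi_k''(\xi)\ge\tau(p-1)\exp\Big(\frac{2-p}{p-1}\Big)\ge\tau(p-1)\Big(1+\frac{2-p}{p-1}\Big)=\tau,$$
and $\varrho_k'(\zeta)\le1/(1+\tau)$.

(ii): We have $\varrho_k'(0)=1$, which rules out (L). For $c>0$, put $t_k=(c/(\tau_kp_k))^{1/(p_k-2)}$. For $\xi>0$, we have $\phi_k'(\xi)\le c\xi$ if and only if $\xi\le t_k$. Hence $\varrho_k(\zeta)\le\max\{t_k,\zeta/(1+c)\}$, and (5.1) implies (S).

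Conversely, assume (S) and choose $c>0$ with $\kappa(1+c)<1$. Set $\xi_k=\min\{t_k,\delta/(1+c)\}$. Applying (S) at $\xi_k+\phi_k'(\xi_k)\le(1+c)\xi_k\le\delta$ gives $\xi_k\le\kappa(1+c)\xi_k+r_k$. Thus $(\xi_k)\in\ell^2$, so $\xi_k=t_k$ for large $k$, and (5.1) follows. $\square$

Take $\tau_k\equiv1$. Part (i) allows $1<p_k\to1$, which Proposition 1.1 excludes. By part (ii), the exponents $p_k=2+1/\ln(k+2)$ ensure strong convergence for every admissible $\Phi$, whereas $p_k=2+1/\sqrt{\ln(k+2)}$ do not.

### 5.2 Two examples

**Example 5.2** Let every $\phi_k$ be the Huber function, equal to $\xi^2/2$ for $|\xi|\le1$ and to $|\xi|-1/2$ otherwise. It is differentiable at $0$ and affine on a half-line, so Proposition 1.1 does not apply. Since $\varrho_k(\zeta)=\zeta/2$ on $[-2,2]$, condition (L) holds.

**Example 5.3** Let $\phi_k(\xi)=\max\{|\xi|-1/(k+1),0\}$. Then $|\varrho_k|\le1/(k+1)$ on $[-1,1]$, so (S) holds. Take $(c_i)$ and $(j_i)$ as in (4.15), and set
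$$\Phi(x)=\frac12\sum_{i\ge1}c_i\langle x\mid e_{i-1}\rangle^2,\qquad x_0=\sum_{i\ge1}\frac{e_{i-1}}i.$$
Along the error-free orbit, the proximal steps act as the identity, and step $n$ multiplies the coefficient of $e_{i-1}$ by $1-h_nc_i$. By (4.15), $\|x_{j_i}-x_{j_{i-1}}\|\ge1/(2i)$. Thus (S) does not imply finite length, even without errors.

### 5.3 Accelerated thresholding

The FISTA iteration [6] starts from $y_0=x_0$ and $t_0=1$, and reads

$$x_{n+1}=Ty_n,\qquad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\qquad y_{n+1}=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n).\tag{5.2}$$

When $F$ has a minimizer, $F(x_n)\to\min F$ [6], and $(x_n)$ converges weakly to a minimizer. Convergence of the iterates is due to Boţ, Fadili, and Nguyen [8] and to Jang and Ryu; see [4, Theorem 6.1]. It is strong for affinely constrained quadratic problems [2], but not in general [5].

**Corollary 5.4** *If (S) holds and $\Phi$ is admissible, the sequence $(x_n)$ generated by (5.2) converges strongly to a solution to Problem 1.2.*

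*Proof.* Lemma 2.2(iv) with $R=T$ and $\mu=1$ gives $s(x_n)^2\le4\beta(F(x_n)-\min F)\to0$. The sequence is bounded, so by Proposition 4.2 each of its subsequences has a strong cluster point. That point must be the weak limit of $(x_n)$. $\square$
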